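# Two inner-product thresholds for Krylov methods in strictly convex quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The delayed weighted gradient method (DWGM) minimizes a strictly convex quadratic with $N$ distinct Hessian eigenvalues in at most $N$ iterations, and it can be run with two inner products per iteration. We ask how far this count can be lowered by any method that works in exact arithmetic in the Krylov space of the initial gradient and learns about the problem only through adaptively chosen inner products. Two thresholds appear. With $2N-1$ inner products, finite termination fails on almost every problem for every measurable method, however many matrix–vector products are used. Moreover, for a condition number bound $\kappa\ge2$, a deterministic method then needs $\Omega(N^{-1}\log(1/\epsilon))$ matrix–vector products in the worst case to reduce the gradient norm by a factor $\epsilon$. With fewer than $N$ inner products, no deterministic method has a better worst case than the Chebyshev iteration, and with $N$ the cost still grows at least like $\kappa^{1/4}$. With $N+1$, a new gradient method has a cost that is polylogarithmic in $\kappa$ for fixed $N$.

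**Keywords** Gradient methods · Convex quadratic optimization · Inner products · Lower bounds

**Mathematics Subject Classification** 90C20 · 90C60 · 65F10 · 65Y20

## 1 Introduction

We are concerned with the cost of solving

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b,\tag{1}$$

or equivalently $Ax=b$, where $A$ is symmetric and positive definite. Throughout the paper the eigenvalues of $A$ lie in a known interval $[\mu,L]$ with $\kappa=L/\mu\ge2$, and arithmetic is exact.

Iterative methods for (1) are made of matrix–vector products, vector sums and inner products. The inner products are the only operations through which the coefficients adapt to the problem, and on a parallel machine they require global communication. The *Chebyshev iteration* [1] uses none, and needs about $\frac12\sqrt\kappa\ln(2/\epsilon)$ matrix–vector products to reduce the gradient norm by a factor $\epsilon$. The *conjugate gradient method* (CG) [2] uses two per iteration, and terminates within $N$ iterations if $A$ has $N$ distinct eigenvalues.

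In 2019 Oviedo [3] introduced the *delayed weighted gradient method* (DWGM). In his experiments it usually takes fewer iterations than CG. However, it computes four inner products per iteration, and CG wins when these are counted [3, Tables 2 and 3]. Andreani and Raydan [4] proved that DWGM also has finite termination, together with an optimality property for the gradient norm. Its iterates are those of Stiefel's conjugate residual method [5], so two inner products per iteration suffice. This leaves the question of whether some method can do the same job with fewer, possibly at the price of more matrix–vector products.

The $s$-step and pipelined methods [6,7] regroup the inner products or hide their latency. The lower bounds of Nemirovsky [8], and the recent ones in [9,10], count matrix–vector products and grant the inner products for free. It is classical that the coefficients of $k$ CG iterations are determined by $2k$ moments [11], and there is a well-developed theory of the atomic measures that match a *fixed* family of moments [12]. These facts suggest the answer two, but do not prove it. Termination requires only the $N$ eigenvalues, and each inner product may be chosen in the light of the previous ones. Counting parameters is unreliable in this situation: Krieg, Novak and Ullrich [13] recover any vector of $\mathbb R^N$, to any accuracy, from $\lceil\log_2N\rceil+1$ adaptive continuous measurements.

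The aim of this paper is to answer the question for all methods that work in the Krylov space of the initial gradient and see the problem only through inner products, with no limit on storage or scalar computation. For problems with $N$ distinct eigenvalues we show that finite termination requires exactly $2N$ inner products, even with randomization. With one fewer, the worst-case convergence of a deterministic method is at best linear in the number of matrix–vector products. We also find a second threshold. For fixed $N$, the deterministic worst-case cost grows like a power of $\kappa$ up to $N$ inner products, and is polylogarithmic in $\kappa$ from $N+1$ on. To our knowledge, neither threshold has been established before.

The remainder of the paper has four sections. Section 2 recalls DWGM and defines its competitors. Sections 3 and 4 treat the thresholds $2N$ and $N+1$, respectively. Section 5 discusses the scope of the results.

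## 2 DWGM and its competitors

Let $g_k=\nabla f(x_k)$ and $x_{-1}=x_0$. As long as $g_k\neq0$, DWGM computes a prediction $y_k$ and its gradient $r_k$,

$$y_k=x_k-\alpha_kg_k,\qquad r_k=g_k-\alpha_kAg_k,\qquad \alpha_k=\frac{g_k^\top Ag_k}{\|Ag_k\|_2^2},\tag{2}$$

and then minimizes the gradient norm on the line through $x_{k-1}$ and $y_k$:

$$x_{k+1}=x_{k-1}+\beta_k(y_k-x_{k-1}),\qquad \beta_k=\frac{g_{k-1}^\top(g_{k-1}-r_k)}{\|g_{k-1}-r_k\|_2^2}.\tag{3}$$

Put $\mathcal K_k=\operatorname{span}\{g_0,\dots,A^{k-1}g_0\}$. The next lemma is known in substance [4,5], and we prove it for completeness.

**Lemma 1** *The iterate $x_k$ minimizes $\|\nabla f\|_2$ on $x_0+\mathcal K_k$. It can be computed with $k$ matrix–vector products and $2k$ inner products.*

*Proof* Let $\delta_k=\alpha_kg_k^\top Ag_k=\|g_k\|_2^2-\|r_k\|_2^2$ and $\Delta_k=\|g_k\|_2^2-\|g_{k+1}\|_2^2\ge\delta_k>0$. Since $\beta_0=1$, we have $\Delta_0=\delta_0$, and the relations

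$$g_k^\top Ag_{k-1}=0,\qquad g_k^\top g_{k-1}=\|g_k\|_2^2\tag{4}$$

hold for $k=1$. Suppose that they hold for $k$. From $g_{k+1}=(1-\beta_k)g_{k-1}+\beta_kr_k$ and $r_k^\top Ag_k=0$ we get $g_{k+1}^\top Ag_k=0$. Since $g_{k+1}\perp r_k-g_{k-1}$, it follows that

$$\|g_{k+1}\|_2^2=g_{k+1}^\top g_{k-1}=g_{k+1}^\top r_k=g_{k+1}^\top g_k.\tag{5}$$

Thus (4) holds for all $k\ge1$. Substituting it in (3) and in $g_{k+1}^\top g_k$ gives

$$\beta_k=\frac{\Delta_{k-1}}{\Delta_{k-1}-\delta_k},\qquad \Delta_k=\beta_k\delta_k.$$

Hence only the two inner products in (2) are needed.

For the first claim, assume inductively that $g_j\perp A\mathcal K_j$ for $j\le k$. The differences $g_j-g_{j-1}\in A\mathcal K_j$, $1\le j\le k+1$, are then nonzero and mutually orthogonal, so they span $A\mathcal K_{k+1}$. The vector $g_{k+1}$ is orthogonal to the last two of them by (5). It is orthogonal to the others because $g_{k-1}$, $g_k$ and $Ag_k$ are orthogonal to $A\mathcal K_{k-1}$. Therefore $g_{k+1}\perp A\mathcal K_{k+1}$, which is the optimality condition. □

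Let $\mathcal Q_N$ be the set of problems (1), of any dimension and with $g_0\ne0$, in which $A$ has at most $N$ distinct eigenvalues $\lambda_i\in[\mu,L]$. The *weight* $w_i$ of $\lambda_i$ is the squared norm of the projection of $g_0$ on its eigenspace. Any weights can be realized by taking $A=\operatorname{diag}(\lambda_i)$ and $g_0=(\sqrt{w_i})_i$. For a real polynomial $F$ we write

$$\langle F\rangle=g_0^\top F(A)g_0=\sum_iw_iF(\lambda_i).$$

**Definition 1** Let $M\ge1$. An *$(m,M)$-method* asks successively for at most $m$ numbers $\langle F_1\rangle,\langle F_2\rangle,\dots$, where the *queries* $F_j$ have degree at most $2M$. It then returns $\hat x=x_0-q(A)g_0$ with $\deg q\le M-1$. The queries, the decision to stop and the polynomial $q$ are arbitrary functions of the previous answers. For $M=\infty$ the degrees are unrestricted.

Suppose that an algorithm builds its vectors from $g_0$ by linear combinations and $M$ products with $A$, including the product that yields the final gradient, and that it takes $m$ inner products of these vectors. Then it is an $(m,M)$-method. This covers DWGM, CG, steepest descent and the Barzilai–Borwein methods. All our upper bounds are attained by algorithms of this concrete kind.

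The output of an $(m,M)$-method satisfies

$$\|\nabla f(\hat x)\|_2^2=\langle p^2\rangle,\qquad p(\lambda)=1-\lambda q(\lambda),\qquad \deg p\le M.$$

For $0<\epsilon<1$, we denote by $M(N,m,\epsilon)$ the least $M$ for which some $(m,M)$-method guarantees $\|\nabla f(\hat x)\|_2\le\epsilon\|g_0\|_2$ on all of $\mathcal Q_N$. The method may depend on $N,\mu,L$ and $\epsilon$. By Lemma 1, $M(N,2N,\epsilon)\le N$ for every $\epsilon$.

A query that is a linear combination of earlier ones can be skipped, because its answer is already known. In the lower bounds we may therefore assume that the queries of each run are linearly independent.

## 3 The threshold 2N

We first show that the loss of a single inner product destroys finite termination on almost every problem. A problem with $N$ eigenvalues is identified with the point $(\lambda,w)\in(\mu,L)^N\times(0,\infty)^N$.

**Theorem 1** *The set of problems $(\lambda,w)$ on which a $(2N-1,\infty)$-method returns the minimizer contains no set of positive Lebesgue measure. If the method is randomized, and its success is a jointly measurable event in the problem and the random seed, then on almost every problem it succeeds with probability zero.*

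*Proof* The second claim follows from the first by Fubini's theorem. Suppose that the method succeeds on a set $Z$ of positive measure, which we may take to be compact. By adding idle queries, assume that it always asks exactly $2N-1$ linearly independent ones. We select the answers $a_1,a_2,\dots$ one at a time.

The first $N$ answers will eliminate the weights. Given $a_1,\dots,a_j$ with $j\le N$, let $\Gamma_j(\lambda)=\det(F_l(\lambda_i))_{l,i\le j}$, with $\Gamma_0=1$. This is a nonzero polynomial, since the queries are independent. Where $\Gamma_j\ne0$, the equations $\langle F_l\rangle=a_l$, $l\le j$, determine $w_1,\dots,w_j$ as rational functions of $(\lambda,w_{j+1},\dots,w_N)$. Let $Z_j\subset\mathbb R^{2N-j}$ be the Borel set of those points whose completion lies in $Z$.

Suppose that $j<N$ and that $Z_j$ has positive measure, as $Z_0=Z$ does. At the completed point, $\langle F_{j+1}\rangle$ is an affine function of $w_{j+1}$. Its slope is the Schur complement $\Gamma_{j+1}/\Gamma_j$. Replacing the coordinate $w_{j+1}$ by $\langle F_{j+1}\rangle$ is therefore a diffeomorphism outside the null set $\{\Gamma_j\Gamma_{j+1}=0\}$. By Fubini's theorem, some answer $a_{j+1}$ gives $Z_{j+1}$ positive measure. After $N$ steps we have a set $Z_N\subset\mathbb R^N$ of spectra that has positive measure, and $w$ is a rational function of $\lambda$.

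For the remaining queries we maintain a connected real-analytic submanifold $X$ of $\{\Gamma_N\neq0\}$ with two properties: all answers so far are constant on $X$, and $Z_N\cap X$ has positive measure in $X$. We begin with a suitable component of $\{\Gamma_N\ne0\}$. The next answer is an analytic function on $X$. If it is constant, we keep $X$. Otherwise its critical set is null, and the rest of $X$ is covered by countably many charts in which this function is a coordinate. By Fubini's theorem, $Z_N$ has positive measure in a connected piece of one of its level sets, and this piece becomes the new $X$.

After these $N-1$ queries we have $\dim X\ge1$, so $Z_N\cap X$ is infinite. On all the corresponding problems the method returns the same polynomial $p$, and $p(0)=1$. Every coordinate of every point of $Z_N\cap X$ must be a zero of $p$. Hence $Z_N\cap X$ is finite, a contradiction. □

*Remark 1* Taking $N=k$, we see that a method needs $2k$ inner products to guarantee a gradient norm within any finite factor of that of the $k$-th DWGM iterate, however many matrix–vector products it performs. The count in Lemma 1 is thus optimal.

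Theorem 1 does not exclude that $2N-1$ inner products give an extremely accurate solution at a modest cost. To bound this cost we use three classical inequalities [14]. Let $Q$ be a polynomial of degree at most $D$, and let $\|Q\|$ be its maximum modulus on $[-1,1]$.

- (Markov) $\|Q'\|\le D^2\|Q\|$.
- (Bernstein) $|Q(z)|\le5^D\|Q\|$ for complex $z$ with $|z|\le2$.
- (Remez) $\max_J|Q|\le(4|J|/|S|)^D\sup_S|Q|$ for every interval $J$ and every $S\subset J$ of measure $|S|>0$.

We set $H=2^{cD}$, where $c$ is a sufficiently large absolute constant, and call $Q$ *tame* if $\|Q\|,\|Q'\|,\|Q''\|\le H$. In the next lemma the set $S$ does not depend on $G$. This will let us answer one query before seeing the next.

**Lemma 2** *Let $F\ne0$ be a real polynomial of degree at most $D$, where $D\geq1$. There are a scalar multiple $\hat F$ of $F$ and a compact set $S\subset[-\frac12,\frac12]$, with $|S|\ge\frac14$, that have the following properties.*

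*(a) For every $t\in S$ we have $1/H\le\hat F(t)\le1$, and $\hat F/\hat F(t)$ is tame.*

*(b) If $G$ is a real polynomial of degree at most $D$, linearly independent of $F$, then there are $t\in S$ and a basis $U,V$ of $\operatorname{span}\{F,G\}$, consisting of tame polynomials, with*

$$U(t)=V'(t)=1,\qquad U'(t)=V(t)=0.\tag{6}$$

*Proof* Scale $F$ so that $\|\hat F\|=1$. By the Remez inequality, the subset of $[-\frac12,\frac12]$ where $|\hat F|<17^{-D}$ has measure at most $\frac12$. After a change of sign if necessary,

$$S=\{t\in[-\tfrac12,\tfrac12]:\hat F(t)\ge17^{-D}\}$$

has measure at least $\frac14$. Markov's inequality now gives (a).

For (b), choose $t^*\in[-1,1]$ with $|\hat F(t^*)|=1$. Subtracting a multiple of $\hat F$ and scaling, we may assume that $G(t^*)=0$ and $\|G\|=1$. Then

$$\|G-\zeta\hat F\|\ge\max\{|\zeta|,1-|\zeta|\}\ge\tfrac12\qquad\text{for all }\zeta\in\mathbb C.\tag{7}$$

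We bound the Wronskian $W=\hat FG'-\hat F'G$ from below. Write $\hat F(z)=a\prod_j(z-z_j)$ and put $F^*(t)=|a|\prod_j(t-|z_j|)$. Since $|F^*(-1)|\ge\|\hat F\|=1$, the Remez inequality for $[1,2]\subset[-1,2]$ gives $R\in[1,2]$ with $|F^*(R)|\ge12^{-D}$. Thus $12^{-D}\le|\hat F|\le5^D$ on the circle $|z|=R$. On this circle we also have

$$|(G/\hat F)'|=|W/\hat F^2|\le25^D\,144^D\,\|W\|.$$

Let $\zeta=G(R)/\hat F(R)$. Integrating along arcs of length at most $2\pi$, we obtain $|G-\zeta\hat F|\le2\pi\cdot18000^D\|W\|$ on the circle. By the maximum principle the same bound holds on $[-1,1]$. In view of (7), $\|W\|\ge(4\pi)^{-1}18000^{-D}$.

By the Remez inequality there is $t\in S$ with $|W(t)|\ge32^{-2D}\|W\|$. The polynomials

$$U=\frac{G'(t)\hat F-\hat F'(t)G}{W(t)},\qquad V=\frac{\hat F(t)G-G(t)\hat F}{W(t)}$$

satisfy (6), and they are tame by Markov's inequality. □

We now construct a hard problem while the method runs. Each pair of queries is answered by creating one eigenvalue, whose weight is much smaller than the previous weights. The last query has no partner, so the position of the last eigenvalue can be chosen after the output is known.

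**Lemma 3** *There is an absolute constant $C_0$ with the following property. For every $(m,M)$-method with $m\le2N-1$ and $M<\infty$, there is a problem in $\mathcal Q_N$ with $\|g_0\|_2\le1$ on which*

$$\|\nabla f(\hat x)\|_2\ge2^{-C_0NM}\max_{0\le\lambda\le L}|p(\lambda)|,$$

*where $p$ is the polynomial that the method produces on this problem.*

*Proof* We use the variable $t$ defined by $\lambda=L(3+t)/4$, so that $[-1,1]$ corresponds to $[L/2,L]\subset[\mu,L]$. Let $D=2M$ and $\Lambda=100H$. The space of possible queries has the odd dimension $2M+1$. By adding one idle query when necessary, we may assume that every run has an odd number, at most $2N-1$, of independent queries.

*Coordinates.* The $l$-th eigenvalue will have a reference point $t_l\in[-\frac12,\frac12]$. We describe it by $z_l=(w_l,u_l)$, where $w_l$ is its weight and $s_l=t_l+u_l/w_l$ is its position. Write $\langle Q\rangle_z=\sum_lw_lQ(s_l)$. Then

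$$\frac{\partial\langle Q\rangle_z}{\partial z_l}=\big(Q(s_l)-(s_l-t_l)Q'(s_l),\ Q'(s_l)\big).\tag{8}$$

If $Q$ is tame and $|s_l-t_l|\le\frac12$, this vector has $\ell_1$-norm at most $3H$. In the same norm, it is a Lipschitz function of $s_l$ with constant $2H$.

*The induction hypothesis.* Round $k$ answers the queries $2k-1$ and $2k$. It produces $t_k$, a number $\omega_k\in[\Lambda^{-6k},\Lambda^{1-6k}]$, tame polynomials $U_k,V_k$, and a point $z^k=(z_1^k,\dots,z_k^k)$ with positions $s_l^k$. We use the conventions $z_l^{l-1}=(\omega_l,0)$ and $s_l^{l-1}=t_l$. After round $k$ the following will hold.

1. The polynomials $U_i,V_i$, $i\le k$, form a basis of the span of the first $2k$ queries. The answers, extended linearly, assign $\omega_i$ to $U_i$ and $0$ to $V_i$.
2. The pair $U_i,V_i$ satisfies (6) at $t_i$. Both polynomials vanish, together with their first derivatives, at $s_l^{i-1}$ for every $l<i$.
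3. The map $\Phi^k(z)=(\langle U_i\rangle_z-\omega_i,\ \langle V_i\rangle_z)_{i\le k}$ vanishes at $z^k$ and has a nonsingular Jacobian there.
4. $\|z_l^j-z_l^{j-1}\|_\infty\le\omega_j\Lambda^{2(j-l)-1}$ for $l\le j\le k$.

*The answers in round $k$.* By property 3 and (8), a combination of the first $2k-2$ queries can take arbitrary values and first derivatives at $s_1^{k-1},\dots,s_{k-1}^{k-1}$. We subtract such a combination from each new query, so that the result vanishes with its derivative at these points. Answering the reduced query is equivalent to answering the original one.

Let $F$ be the reduced query $2k-1$. Take $\hat F$ and $S$ from Lemma 2, and give the answer that assigns $\Lambda^{-6k}$ to $\hat F$. If the method continues, let $G$ be the reduced query $2k$. Take $t_k,U_k,V_k$ from Lemma 2(b), put

$$\omega_k=\Lambda^{-6k}/\hat F(t_k),\tag{9}$$

and assign $\omega_kG(t_k)$ to $G$. Every $Q\in\operatorname{span}\{F,G\}$ then receives the answer $\omega_kQ(t_k)$, so properties 1 and 2 hold.

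*Construction of $z^k$.* Let $\rho_l=\omega_k\Lambda^{2(k-l)-1}$, and equip $\mathbb R^{2k}$ with the norm $\|z\|_*=\max_l\|z_l\|_\infty/\rho_l$. Let $B$ be the closed unit ball centered at $\bar z=(z^{k-1},(\omega_k,0))$. The $k$-th block of $\Phi^k(\bar z)$ is zero. For $i<k$, its $i$-th block is $\omega_k(U_i(t_k),V_i(t_k))$, and $\rho_i\ge\Lambda\omega_k$. Hence

$$\|\Phi^k(\bar z)\|_*\le H/\Lambda\le\tfrac12.\tag{10}$$

Since $\omega_j\le\omega_l\Lambda^{-5(j-l)}$ for $j\ge l$, property 4 for the earlier rounds gives, for $z\in B$ and $l\le i\le k$,

$$\|z_l-z_l^{i-1}\|_\infty\le\sum_{j=i}^k\omega_j\Lambda^{2(j-l)-1}\le2\omega_l\Lambda^{-3(i-l)-1}.$$

The same sum with $i=l$ shows that $z_l$ and all its earlier versions lie in the square

$$|w-\omega_l|\le\omega_l/50,\qquad|u|\le\omega_l/50.\tag{11}$$

On this square $|u/w|\le\frac12$, and $u/w$ has Lipschitz constant at most $2/\omega_l$ for the maximum norm. Therefore

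$$|s_l-s_l^{i-1}|\le4\Lambda^{-3(i-l)-1}.\tag{12}$$

Consider the $2\times2$ block $(i,l)$ of $(\Phi^k)'(z)-I$, measured in the maximum row sum norm. If $l>i$, its norm is at most $3H$. If $l\le i$, it vanishes at $s_l=s_l^{i-1}$ by property 2, so (12) bounds its norm by $8H\Lambda^{-3(i-l)-1}$. As $\rho_l/\rho_i=\Lambda^{2(i-l)}$, we obtain on $B$

$$\|(\Phi^k)'(z)-I\|_*\le\frac{8H}{\Lambda}\sum_{j\ge0}\Lambda^{-j}+3H\sum_{j\ge1}\Lambda^{-2j}\le\frac12.\tag{13}$$

By (10) and (13), the map $z\mapsto z-\Phi^k(z)$ is a contraction of $B$ into itself. Its fixed point $z^k$ has properties 3 and 4.

*The last round.* For some $k\le N$ the method stops after query $2k-1$ and produces $p$. We then choose $t_k\in S$ to maximize $|p|$ on $S$. The Remez inequality for $S\subset[-3,1]$ gives

$$|p(t_k)|\ge64^{-M}\max_{0\le\lambda\le L}|p|.$$

Set $U_k=\hat F/\hat F(t_k)$, which is tame by Lemma 2(a), and define $\omega_k$ by (9). Repeat the construction of $z^k$, with $u_k$ fixed at $0$ and without the equation for $V_k$. The last diagonal block of the Jacobian is now the scalar $U_k(t_k)=1$. The other blocks at most lose a row or a column, so (10) and (13) remain valid.

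We obtain at most $N$ eigenvalues in $[L/2,L]$, with positive weights, that reproduce all our answers. On the corresponding problem the method follows the run just described. By (11), the weights have sum at most $1$, and the weight at $t_k$ is at least $\Lambda^{-6N}/2$. Consequently,

$$\|\nabla f(\hat x)\|_2^2\ge\tfrac12\Lambda^{-6N}\,64^{-2M}\max_{0\le\lambda\le L}|p|^2.$$

Since $\Lambda=100\cdot2^{2cM}$, the lemma follows. □

**Theorem 2** *There is an absolute constant $C$ such that, for all $\kappa\ge2$,*

$$M(N,m,\epsilon)\ge\frac{\log_2(1/\epsilon)}{CN}\qquad\text{if }m\le2N-1,$$

$$M(N,m,\epsilon)\ge\frac{\log_2(\kappa/\epsilon)}{CN}\qquad\text{if }m\le2N-3\text{ and }\epsilon\le\tfrac12.$$

*Proof* The first bound follows from Lemma 3 and $p(0)=1$.

For the second, reserve an eigenvalue $\mu$ of weight $1$. It adds the known number $F(\mu)$ to the answer to each query $F$. The given method thus acts as an $(m,M)$-method on the rest of the problem, and we apply Lemma 3 to it with $N-1$ in place of $N$. The whole problem lies in $\mathcal Q_N$ and has $\|g_0\|_2^2\le2$.

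If the tolerance is met, then $|p(\mu)|\le\sqrt2\,\epsilon<\frac34$. Markov's inequality on $[0,L]$ gives

$$\tfrac14\le|p(0)-p(\mu)|\le2M^2\kappa^{-1}\max_{[0,L]}|p|.$$

Hence $\sqrt2\,\epsilon\ge2^{-C_0NM}\kappa/(8M^2)$, which implies $\kappa/\epsilon\le2^{(C_0+4)NM}$. □

*Remark 2* These bounds exceed the $N$ matrix–vector products of DWGM when the logarithm in the numerator exceeds $CN^2$. The second bound shows that high accuracy is not essential. With $2N-3$ inner products, the cost of merely halving the gradient norm is unbounded as $\kappa\to\infty$.

## 4 The threshold N + 1

Let $T_M$ be the Chebyshev polynomial of degree $M$. For $\theta>1$ define

$$\tau_M(\theta)=1\Big/T_M\Big(\frac{\theta+1}{\theta-1}\Big),\qquad M_{\rm Ch}(\theta,\epsilon)=\min\{M:\tau_M(\theta)\le\epsilon\}.$$

The Chebyshev iteration gives $M(N,0,\epsilon)\le M_{\rm Ch}(\kappa,\epsilon)$. We show that up to $N-1$ inner products do not improve this at all.

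The proof combines two known ideas. One is the construction by which Greenbaum [15] proved the sharpness of the minimax bound for CG. The other is Carathéodory's reduction of the support of a measure, as in the Richter–Tchakaloff theorem (see [12]).

**Lemma 4** *Let $1=\xi_0<\dots<\xi_M=\theta$ be the extremal points of $T_M$ transplanted to $[1,\theta]$. Let the positive numbers $\lambda_0,\dots,\lambda_M$ satisfy $\lambda_{j+1}/\lambda_j\ge\xi_{j+1}/\xi_j$. Then there are weights $w_j>0$ of sum $1$ such that*

$$\sum_jw_jp(\lambda_j)^2\ge\tau_M(\theta)^2$$

*for every real polynomial $p$ of degree at most $M$ with $p(0)=1$.*

*Proof* Lagrange interpolation gives $1=\sum_je_jp(\lambda_j)$, where $e_j=\prod_{i\ne j}(1-\lambda_j/\lambda_i)^{-1}$. Let $E=\sum_j|e_j|$. If $\lambda_j=\xi_j$ for all $j$, the $e_j$ alternate in sign, and interpolating the transplanted Chebyshev polynomial gives $E=1/\tau_M(\theta)$. Increasing the ratios $\lambda_{j+1}/\lambda_j$ does not increase any $|e_j|$, so in general $E\le1/\tau_M(\theta)$. It remains to take $w_j=|e_j|/E$ and apply the Cauchy–Schwarz inequality. □

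**Theorem 3** *If $m\le N-1$, then $M(N,m,\epsilon)=M_{\rm Ch}(\kappa,\epsilon)$. Moreover,*

$$M(N,N,\epsilon)\ge M_{\rm Ch}(\sqrt\kappa,\epsilon).$$

*An $(N,M)$-method whose first query has no zero in $[\mu,L]$, such as $g_0^\top g_0$ or $g_0^\top Ag_0$, meets the tolerance on all of $\mathcal Q_N$ only if $M\ge M_{\rm Ch}(\kappa,\epsilon)$.*

*Proof* Consider an $(N,M)$-method. Its first query $F_1$ is fixed in advance. Suppose that points $\lambda_j\in[\mu,L]$ as in Lemma 4 can be chosen so that the numbers $F_1(\lambda_j)$ are nonzero and have the same sign. Run the method on the problem with these eigenvalues and the weights $w$ of the lemma. Let $F_l$ be its queries and $p$ its output polynomial, and define

$$P=\Big\{w'\in\mathbb R_+^{M+1}:\ \sum_jw_j'F_l(\lambda_j)=\sum_jw_jF_l(\lambda_j)\ \text{ for all }l\Big\}.$$

The equation for $l=1$ shows that $P$ is a bounded polytope that does not contain $0$. It is defined by at most $N$ equations, so each vertex has at most $N$ nonzero entries. The linear function $\sum_jw'_j\,(p(\lambda_j)^2-\tau_M(\theta)^2)$ is nonnegative at $w$, and therefore at some vertex. That vertex defines a problem in $\mathcal Q_N$ on which the method receives the same answers. On this problem,

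$$\|\nabla f(\hat x)\|_2\ge\tau_M(\theta)\,\|g_0\|_2.\tag{14}$$

If $F_1$ has no zero in $[\mu,L]$, we take $\theta=\kappa$ and $\lambda_j=\mu\xi_j$, which proves the last claim. A method with $m\le N-1$ can be given the additional first query $F_1=1$, so the first claim follows too.

For a general $F_1\ne0$, one of the sets $\{F_1>0\}\cap[\mu,L]$ and $\{F_1<0\}\cap[\mu,L]$, say $S$, satisfies $\int_Sdt/t\ge\ln\sqrt\kappa$. It is a finite union of intervals. Hence the function $\varphi(\lambda)=\int_{S\cap[\mu,\lambda]}dt/t$ takes on $S$ all but finitely many values in $[0,\ln\sqrt\kappa]$. For any $\theta\in(1,\sqrt\kappa)$ we can thus find a small $\eta>0$ and points $\lambda_j\in S$ with $\varphi(\lambda_j)=\eta+\ln\xi_j$. They satisfy

$$\ln(\lambda_{j+1}/\lambda_j)\ge\varphi(\lambda_{j+1})-\varphi(\lambda_j)=\ln(\xi_{j+1}/\xi_j),$$

so (14) applies. Letting $\theta\to\sqrt\kappa$ completes the proof. □

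*Remark 3* For $N=1$ the bound $M_{\rm Ch}(\sqrt\kappa,\epsilon)$ is exact. Indeed, the sign of $\langle\lambda-\sqrt{\mu L}\rangle$ confines the eigenvalue to an interval whose endpoints have ratio $\sqrt\kappa$.

We now show that one more inner product removes the power of $\kappa$. The norm of a high power of $A$ applied to the gradient reveals the scale of the largest eigenvalue that still matters. Many gradient steps at that scale then suppress this eigenvalue. When more than $N+1$ inner products are available, the surplus is spent on DWGM iterations, each of which saves one such stage.

Let $N+1\le m\le2N-1$, and set

$$h=m-N-1,\qquad d=2N-m,\qquad\gamma=\lceil\log_2\kappa\rceil,$$

$$K=\lceil\log_2(N\kappa^h/\epsilon)\rceil,\qquad K_j=K(1+\gamma)^{d-j}\quad(0\le j\le d).$$

These stage lengths satisfy

$$K_j=K+\gamma\sum_{l>j}K_l.\tag{15}$$

**Algorithm 1** Gradient method with $m$ inner products

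**Require:** $A$, $x_0$, $g_0=\nabla f(x_0)$ and the parameters above.

1. Compute $\nu=\kappa^h\|g_0\|_2$ and $v=A^{2K_0}g_0$.
2. Run $h$ iterations of DWGM, as in Lemma 1, with initial gradient $v$. Store the coefficients $\alpha_k,\beta_k$, and end this run early if its gradient vanishes.
3. Apply the same iterations to $x_0,g_0$, using the stored coefficients. Call the result $x,g$.
4. For $j=0,\dots,d$:
   - compute $\sigma_j=\max\{\mu,\ (\|A^{2K_j}g\|_2/\nu)^{1/(2K_j)}\}$;
   - repeat $K_j$ times the step $(x,g)\leftarrow(x-g/\sigma_j,\ g-Ag/\sigma_j)$.
5. Return $\hat x=x$.

For $m=N+1$, lines 2 and 3 do nothing, and Algorithm 1 is a plain gradient method with at most $N$ different step-sizes.

**Theorem 4** *Let $N+1\le m\le2N-1$. On every problem in $\mathcal Q_N$, Algorithm 1 attains $\|\nabla f(\hat x)\|_2\le\epsilon\|g_0\|_2$ with at most $m$ inner products and at most*

$$10\,\big(1+\lceil\log_2\kappa\rceil\big)^{2N-m}\,\big\lceil\log_2(N\kappa^{m-N-1}/\epsilon)\big\rceil$$

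*matrix–vector products.*

*Proof* There are at most $1+2h+(d+1)=m$ inner products. Since $h\le K$ and $\sum_jK_j\le2K_0$, there are at most $2K_0+2h+3\sum_jK_j\le10K_0$ matrix–vector products.

We disregard eigenvalues of weight zero. By Lemma 1, line 3 gives $g=\pi(A)g_0$, where $\pi$ minimizes $\|\pi(A)v\|_2$ subject to $\deg\pi\le h$ and $\pi(0)=1$. If there are at most $h$ eigenvalues, then $g=0$ and we are done. Otherwise $\pi$ is the orthogonal polynomial of degree $h$ for a positive measure on $[\mu,L]$. Its zeros lie in that interval, so $|\pi|\le\kappa^h$ there.

Let $c_i$ be the norm of the component of the current vector $g/\nu$ in the eigenspace of $\lambda_i$. After line 3 we have $c_i\le1$. At the start of stage $j$ we also have $c_i\le(\sigma_j/\lambda_i)^{2K_j}$, and the stage multiplies $c_i$ by $|1-\lambda_i/\sigma_j|^{K_j}$.

Say that stage $j$ *hits* $\lambda_i$ if $\lambda_i\ge\frac34\sigma_j$. In that case $c_i\le4^{-K_j}$ at the end of the stage. For $\lambda_i\le\sigma_j$ this follows from $c_i\le1$. For $u=\lambda_i/\sigma_j>1$ it follows from $(u-1)/u^2\le\frac14$. If $\lambda_i$ is not hit, then $c_i$ does not increase. Thus $c_i\le1$ after every stage, and once $\lambda_i$ has been hit, $c_i\le4^{-K}$ after every later stage.

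Since $N^{1/(4K_j)}\le2^{1/4}<\frac43$, a sufficient condition for stage $j$ to hit $\lambda_i$ is

$$\|A^{2K_j}g\|_2/\nu\le\sqrt N\,\lambda_i^{2K_j}.\tag{16}$$

Stage $0$ hits at least $h+1$ eigenvalues. To see this, order them so that the numbers $a_i=\sqrt{w_i}\,\lambda_i^{2K_0}/\|g_0\|_2$ are nonincreasing. Comparing $\pi$ with $\prod_{i\le h}(1-\lambda/\lambda_i)$, we get

$$\|A^{2K_0}g\|_2/\nu=\|\pi(A)v\|_2/\nu\le\sqrt N\,a_{h+1}.$$

For $i\le h+1$ we have $a_{h+1}\le a_i\le\lambda_i^{2K_0}$, so (16) holds.

Suppose now that $c_{i_0}>4^{-K}$ at the end. Then $\lambda_{i_0}$ was never hit, and $c_{i_0}>4^{-K}$ at the start of every stage. Consider a stage $j\ge1$ and an eigenvalue $\lambda_i$ that was hit at a stage $l<j$. Each gradient step multiplies $c_i$ by at most $\kappa$. By (15), at the start of stage $j$,

$$c_i\lambda_i^{2K_j}\le4^{-K_l}\kappa^{2(K_{l+1}+\dots+K_j)}\mu^{2K_j}\le4^{-K}\mu^{2K_j}<c_{i_0}\lambda_{i_0}^{2K_j}.$$

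An eigenvalue that maximizes $c_i\lambda_i^{2K_j}$ has therefore not been hit before. It satisfies (16), so it is hit now. Altogether $h+1+d=N$ different eigenvalues are hit, which contradicts the existence of $\lambda_{i_0}$.

Hence the final gradient satisfies $\|g\|_2\le\sqrt N\,\kappa^h4^{-K}\|g_0\|_2\le\epsilon\|g_0\|_2$. □

Table 1 collects the results. For the equality in its last row, note that when $M<N$ the problem of Lemma 4, with $\theta=\kappa$ and $\lambda_j=\mu\xi_j$, itself belongs to $\mathcal Q_N$.

**Table 1** Worst-case cost of deterministic methods on $\mathcal Q_N$, for $\kappa\ge2$

| Inner products | Matrix–vector products $M(N,m,\epsilon)$ |
|---|---|
| $0\le m\le N-1$ | exactly $M_{\rm Ch}(\kappa,\epsilon)\approx\frac12\sqrt\kappa\,\ln(2/\epsilon)$ |
| $m=N$ | at least $M_{\rm Ch}(\sqrt\kappa,\epsilon)\approx\frac12\kappa^{1/4}\ln(2/\epsilon)$ |
| $N+1\le m\le2N-1$ | between $\log_2(1/\epsilon)/(CN)$ and $10(1+\lceil\log_2\kappa\rceil)^{2N-m}\lceil\log_2(N\kappa^{m-N-1}/\epsilon)\rceil$ |
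| $m\ge2N$ | exactly $\min\{N,M_{\rm Ch}(\kappa,\epsilon)\}$ |

*Example 1* Take $N=2$, $\kappa=2^{60}$ and $\epsilon=2^{-26}$. With at most one inner product, more than $10^{10}$ matrix–vector products are necessary in the worst case. With two, more than $3\cdot10^5$ are necessary. With three, Algorithm 1 uses at most $16{,}470$. With four, DWGM finds the exact minimizer in two.

## 5 Concluding remarks

The four inner products per iteration of DWGM can be reduced to two. We have shown that no method in the class of Definition 1 can go further and keep finite termination on $N$ eigenvalues. For fixed $N$ and $\kappa\ge2$, a single missing inner product changes the deterministic worst-case cost from at most $N$ matrix–vector products to $\Theta(\log(1/\epsilon))$. The two halves of the budget play different roles: about one inner product per eigenvalue is needed to escape a power of the condition number, and a second is needed to escape the dependence on the tolerance.

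These statements concern exact arithmetic and methods confined to the Krylov space of $g_0$. In particular, Algorithm 1 serves to locate a threshold. It uses high powers of $A$, and we do not propose it for floating-point computation.

Three questions remain open. The first is the exact dependence on $\log\kappa$ for $N<m<2N$. The second is the exact power of $\kappa$, between $\frac14$ and $\frac12$, for $m=N\ge2$. The third is whether randomization, which cannot restore finite termination, lowers the costs in Theorems 2 and 3.
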